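# The Loss as a Channel: Removing Synchronization from Convex Training, and Reducing It in Non-Convex Training, under Isotropic Aggregation Errors

Claude

*Autonomous unpublished manuscript*

## Abstract

Silent errors in gradient aggregation give each worker a different gradient, so model replicas drift apart. The known remedy is periodic parameter averaging over a reliable channel. We show that, for isotropic Gaussian errors and workers that share a random seed, this channel can be removed or used far less, while the faulty channel still carries only stochastic gradients. In our method, `ECHO`, workers encode their models in the points at which they evaluate gradients.

For convex Lipschitz losses, which may differ across workers, every worker reaches error $O(\sqrt{\log T/T})$ in $T$ iterations with no synchronization. For a common smooth non-convex loss, $M$ workers find an $\varepsilon$-stationary point in $\tilde O(\varepsilon^{-4})$ iterations with $O((1+\varepsilon^{-2}/M)\log(1/\varepsilon))$ synchronizations. These rates treat the loss and noise constants as fixed, and do not depend on the dimension. To match them, linear optimizers with preset coefficients and schedules, including SGD and momentum with periodic averaging, need $\tilde\Omega(T^{1/3})$ and $\tilde\Omega(\varepsilon^{-2})$ synchronizations, respectively.

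## 1. Introduction

Data parallel training keeps its replicas identical by giving all of them the same averaged gradient. Hardware faults can break this property without raising an alarm. Tang et al. (2026) model such faults as *gradient inconsistency*: each worker receives the average plus its own Gaussian error. The common part of the update cancels in the difference of two replicas, so this difference performs a random walk with no restoring force.

Their system, `PAFT`, stops the walk by averaging the parameters periodically. This costs communication. It also requires the averaging to be more reliable than the aggregation it repairs, an assumption they list as a limitation. This leads to the following question.

*How many reliable synchronizations does training with inconsistent gradients really need?*

For convex losses the answer is none. Isotropic drift hurts only if the loss rises in random directions. If it does, the gradient at a random point is correlated with that point, so the aggregated gradient reveals where the other workers evaluated theirs. A single number, which we call the *gain*, bounds the damage per unit of drift and also measures the strength of this channel. Its two roles cancel, and the algorithm does not need to know it.

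Our contributions concern isotropic Gaussian errors, and our algorithms use a shared seed.

- We prove that linear optimizers with preset coefficients and schedules need polynomially many synchronizations to reach the usual SGD rates (Theorem 3.2).
- We design `ECHO-Free` for convex Lipschitz losses. It never synchronizes and allows heterogeneous data. If the error level is at most the bound on the aggregated gradient, every worker attains the error-free SGD rate up to $O(\sqrt{\log T})$ (Theorem 4.3).
- We design `ECHO-Sync` for smooth non-convex losses with homogeneous data. It turns a point at which drift caused harm into a channel that replaces later synchronizations. Up to logarithms, it beats the lower bound for linear optimizers by a factor of $M$ or of the batch length, whichever is smaller, until only logarithmically many synchronizations remain (Theorem 4.6).

## 2. Preliminaries

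There are $M$ workers. Worker $m$ has a loss $F_m:\mathbb R^d\to\mathbb R$, and the objective is $F=\frac1M\sum_mF_m$. All models start at $0$. For a non-smooth convex loss, $\nabla F_m$ denotes a fixed measurable choice of subgradient.

**Distributed training.** In iteration $t$, worker $m$ chooses a query point $q_t^m$. From a fresh independent sample it computes a stochastic gradient $g_t^m$ with

$$\mathbb E\,g_t^m=\nabla F_m(q_t^m),\qquad \mathbb E\|g_t^m-\nabla F_m(q_t^m)\|^2\le\sigma_g^2 .$$

**Definition 2.1** (Inconsistent aggregation, after Tang et al.). *Worker $m$ receives*

$$\tilde g_t^m=\bar g_t+e_t^m,\qquad \bar g_t=\frac1M\sum_kg_t^k,$$

*where the errors $e_t^m\sim\mathcal N(0,\sigma^2I/d)$ are independent and $\sigma>0$.*

Thus $\mathbb E\|e_t^m\|^2=\sigma^2$. We write $\bar\sigma^2=\sigma^2+\sigma_g^2/M$. Workers choose their queries but cannot alter the aggregated vectors. Some such restriction is needed, since rescaling these vectors would make any additive error negligible.

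**Definition 2.2** (Synchronization). *In a synchronization, each worker submits $O(d)$ numbers and all workers receive their exact average.*

**Conventions.** The workers know the problem parameters. They share a random seed that is independent of the samples and errors. Our algorithms never read the local gradient $g_t^m$. The vector $u$ is uniform on the unit sphere, and $Z=\sqrt d\,u_1$ satisfies

$$\mathbb EZ^2=1,\qquad \mathbb EZ^4\le3,\qquad \mathbb E|Z|\ge\sqrt{2/\pi}.$$

A tuple of random vectors is *isotropic* if applying any one orthogonal map to all of them preserves their joint law. The symbols $c$, $C$ and $O(\cdot)$ involve only absolute constants in the formal statements and proofs. Tildes hide logarithmic factors.

## 3. Analysis of Linear Optimizers

We first show that tuning the usual methods cannot avoid frequent synchronization.

**Definition 3.1** (Linear optimizer). *Fix $R$ iterations after which the workers synchronize. Let $\tau(t)$ be the last of them before iteration $t$, or $0$ if there is none. A linear optimizer queries*

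$$q_t^m=\sum_{s<t}a_{t,s}\,\tilde g_s^m+\sum_{s\le\tau(t)}a'_{t,s}\,\frac1M\sum_k\tilde g_s^k$$

*and outputs $q_{T+1}^m$. The coefficients are preset real numbers that do not depend on $m$ or $d$.*

This covers SGD, heavy-ball momentum and Nesterov momentum, with any preset learning rates, batch sizes and iterate averaging. In particular it covers `PAFT-Sync` with these optimizers, whether or not momentum is synchronized.

**Theorem 3.2** (Linear optimizers need synchronization). *Let $M\ge2$. Fix a linear optimizer with $T\ge1$ iterations and $R$ synchronizations, and put $P=R+1$. For all large $d$, each of the following holds with probability at least $0.9$, for an instance with identical losses and exact local gradients.*

*(a) For some convex $G$-Lipschitz $F$ with a minimizer of norm at most $D$, every output has suboptimality at least*

$$cD\min\Big\{\frac G{\sqrt P},\ \frac{\sqrt{G\sigma}}{T^{1/4}P^{3/4}}\Big\}.$$

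*(b) If $L\Gamma/\varepsilon^2\ge C(P+\varepsilon\sqrt{TP}/\sigma)$, then for some $L$-smooth $F$ with $F(0)-\inf F\le\Gamma$, every output has $\|\nabla F\|>\varepsilon$.*

**Remark.** With the other parameters fixed, part (a) gives error $\Omega(T^{-1/4})$ without synchronization. Error $\tilde O(T^{-1/2})$ requires $R=\tilde\Omega(T^{1/3})$. In part (b), put $K=L\Gamma/\varepsilon^2$. Success within the usual budget $T=\tilde O(K\bar\sigma^2/\varepsilon^2)$ requires

$$R+1=\tilde\Omega\big(K\sigma^2/\bar\sigma^2\big),\tag{1}$$

however many workers there are.

## 4. Synchronizing through the Loss

Section 4.1 builds the channel. Sections 4.2 and 4.3 apply it to convex and non-convex training. All proofs are in Appendix A.

### 4.1. Echo Iterations

An echo iteration has a common *anchor* $a\in\mathbb R^d$, a radius $\rho$ and a frequency $\omega$. The last two may be independent random variables drawn from the seed. Scalar functions act coordinatewise, $\odot$ is the coordinatewise product, and $\operatorname{sign}0=1$.

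---

**Algorithm 1** Echo iteration at worker $m$, with current model $\theta^m$

1. From the seed, draw fresh independent Haar orthogonal matrices $U,V$ and a uniform $\phi\in[0,2\pi)^d$.
2. Set $\alpha^m=\omega\sqrt d\,U\theta^m+\phi$ and $b^m=\operatorname{sign}(\sin\alpha^m)/\sqrt d$.
3. Query $a+\rho Vb^m$ and receive $\tilde g^m$.
4. Return $h^m=U^\top(\cos\alpha^m\odot V^\top\tilde g^m)$.

---

Define the *gain* of worker $k$ and the coupling function by

$$\kappa_k=\mathbb E\langle u,\nabla F_k(a+\rho u)\rangle,\qquad \lambda(s)=\frac2\pi\,\mathbb E[Z\sin(\omega sZ)],\qquad \psi(\delta)=\lambda(\|\delta\|)\frac{\delta}{\|\delta\|},$$

with $\psi(0)=0$.

**Lemma 4.1** (Echo). *For fixed models $\theta^1,\dots,\theta^M$,*

$$\mathbb E\,h^m=\frac1M\sum_k\kappa_k\,\psi(\theta^k-\theta^m),\qquad \|h^m\|\le\|\tilde g^m\|.$$

*If every $\theta^m$ is replaced by $O\theta^m+x$, with $O$ orthogonal, the returned tuple has the law of $(Oh^m)_m$.*

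**Remark.** With positive gains, the echo pulls each worker toward the others. The next lemma shows that the same gain bounds the harm done by drift.

**Lemma 4.2** (Damage is bounded by gain). *Let $F_k$ be convex and $G$-Lipschitz, let $a=0$, and fix $\rho>0$. Then $0\le\kappa_k\le G$. For every isotropic $\delta$ and every random $x$, possibly dependent on $\delta$, both with finite second moments,*

$$\mathbb E[F_k(x+\delta)-F_k(x)]\le\kappa_k\,\mathbb E\|\delta\|+\frac{2G}\rho\,\mathbb E\big[\|x\|\|\delta\|+\|\delta\|^2\big].$$

### 4.2. Convex Training without Synchronization

Put $B^2=G^2+\bar\sigma^2$ and $\Lambda=3\log T$.

---

**Algorithm 2** Training with `ECHO-Free`

**Parameters:** $\eta=D/\sqrt{T(B^2+\Lambda\sigma B)}$, $\beta=\eta\sigma/B$, $a=0$ and $\rho=DT^2$. Each echo uses a fresh $\omega=E/r$, where $E$ is standard exponential and, independently, $\log r$ is uniform on $[\log(D/T),\log(DT^2)]$.

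For $t=0,\dots,T-1$, each worker $m$ does the following.

1. Query $\theta_t^m$ and receive $\tilde g_t^m$.
2. Run one echo iteration with model $\theta_t^m$ and obtain $h_t^m$.
3. Set $\theta_{t+1}^m=\theta_t^m-\eta\tilde g_t^m+\beta h_t^m$.

**Output:** $\hat\theta^m=\frac1T\sum_{t<T}\theta_t^m$.

---

**Theorem 4.3** (Convergence with no synchronization). *Let every $F_m$ be convex and $G$-Lipschitz, and let $F$ have a minimizer $\theta^*$ with $\|\theta^*\|\le D$. For all $M$, $d$ and $T\ge2$, Algorithm 2 uses $2T$ iterations, and every worker $j$ satisfies*

$$\mathbb EF(\hat\theta^j)-F(\theta^*)\le CD\sqrt{\frac{B^2+\sigma B\log T}{T}}.$$

*The bound also holds for non-Gaussian errors, provided the tuples $(e_t^m)_m$ are isotropic, are independent across iterations and of the seed and samples, and satisfy $\mathbb E\|e_t^m\|^2\le\sigma^2$.*

**Remark.** Let $B_0^2=G^2+\sigma_g^2/M$. Error-free distributed SGD has rate $DB_0/\sqrt T$, the classical benchmark for parallel non-smooth optimization in high dimension (Nemirovski, 1994; Woodworth et al., 2018). Theorem 4.3 matches it up to a constant if $\sigma\le B_0/\log T$, and up to $O(\sqrt{\log T})$ if $\sigma\le B_0$. The last sentence of the theorem admits isotropic random bursts and errors shared by several workers.

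For larger errors, the term $\sigma D/\sqrt T$ cannot be avoided.

**Proposition 4.4.** *Let $M\ge2$. For every algorithm with $T$ iterations and no synchronization, some instance of Theorem 4.3 with Gaussian errors gives worker 1 expected suboptimality at least $\frac D8\min\{G,\sigma/(2\sqrt T)\}$.*

### 4.3. Non-Convex Training with Few Synchronizations

From now on $F_m=F$, so all gains equal a single $\kappa$, which may have either sign. An anchor with a known nonzero gain can imitate a synchronization.

**Lemma 4.5** (Soft synchronization). *Suppose the workers share an anchor $a$, a law for $\rho$, a number $\hat\kappa\ne0$ with $|\kappa-\hat\kappa|\le|\hat\kappa|/20$, and a bound $Q\ge\bar\sigma^2+\mathbb E\|\nabla F(a+\rho u)\|^2$. Let $\ell\ge2$ be a power of two and let $\Lambda\ge1$.*

*There is a procedure with $O(\Lambda Q\hat\kappa^{-2}\log\ell)$ echo iterations that never moves a model by more than $4\ell$. If the models start with diameter at most $\ell$, they end with diameter at most $1$, except with probability $M(\log_2\ell)\exp(-\Lambda)$.*

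Without convexity, the origin may be a useless anchor. However, drifting replicas approximately optimize the smoothed loss

$$F^{\varsigma}(x)=\mathbb EF(x+\xi),\qquad \xi\sim\mathcal N(0,\varsigma^2I/d).$$

If they reach a point that is stationary for $F^\varsigma$ but not for $F$, then the two functions differ nearby. This difference is a gain. Indeed, let $\rho$ have the density $\mathbb P(\|\xi\|>r)/\mathbb E\|\xi\|$ on $r>0$, and call this law $\mathcal P_\varsigma$. Integrating along rays, and using $\mathbb E\|\xi\|^3=\frac{d+1}d\varsigma^2\,\mathbb E\|\xi\|$, gives

$$\kappa=\frac{F^\varsigma(a)-F(a)}{\mathbb E\|\xi\|},\qquad \mathbb E\rho^2=\frac{\mathbb E\|\xi\|^3}{3\,\mathbb E\|\xi\|}\le\varsigma^2.\tag{2}$$

Let $K=\lceil L\Gamma/\varepsilon^2\rceil$ and $n=\lceil\bar\sigma^2/\varepsilon^2\rceil$. Ordinary SGD takes about $K$ steps with batch length $n$. We state the algorithm in units where $L=\varepsilon=1$. The absolute constants $C_0$ and $C_*$ are fixed in the proof, and all estimates are the robust means of Appendix A.1.

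---

**Algorithm 3** Training with `ECHO-Sync`

**Parameters:** failure probability $\zeta$, $\Lambda=\lceil C_0\log(2MK/\zeta)\rceil$ and $\nu=\lfloor n/\sigma^2\rfloor$. Initially there is no anchor, and $s$ is the largest power of two with $s^2\le\min\{M,n,K\}$.

Repeat the following *trial* at most $J=\lceil C\log(2K/\zeta)\rceil$ times.

1. **Train.** Draw $k^*$ uniformly from $\{0,\dots,K-1\}$ using the seed. Starting from $0$, take $k^*$ steps $\theta^m\leftarrow\theta^m-y^m$. Here $y^m$ is the mean of $\Lambda n$ vectors received while all workers query their current models.
2. **Reset during training.** After every $\nu s^2$ steps, synchronize the models if there is no anchor. Otherwise apply Lemma 4.5 with $\ell=8s$ and $Q=Cn$. In both cases truncate each worker's move to length $32s$.
3. **Test.** Synchronize to obtain the mean model $\bar\theta$. Estimate $\nabla F(\bar\theta)$ to accuracy $1$, and synchronize the estimates to obtain $\hat g$. If $\|\hat g\|\le C_*+4$, return $\bar\theta$.
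4. **Find an anchor.** Let $\varsigma^2=i\sigma^2/(\Lambda n)$, where $i$ counts the steps since the last reset or the start. If $\varsigma=0$ or $\|\hat g\|>C_*+s+1$, end the trial. Otherwise, with $\rho\sim\mathcal P_\varsigma$, estimate the gains at $\bar\theta$ and $\bar\theta-\hat g/\|\hat g\|$ to accuracy $1/(40s)$, and synchronize the estimates. If one has $|\hat\kappa|\ge1/(2s)$, adopt that anchor with its $\mathcal P_\varsigma$ and $\hat\kappa$, and halve $s$.

---

Every branch depends only on synchronized values and the seed, so the workers always agree on the schedule.

**Theorem 4.6** (Non-convex convergence). *Let $F_m=F$ be $L$-smooth with $F(0)-\inf F\le\Gamma$, and let the errors follow Definition 2.1. For all $M$, $d$, $\varepsilon>0$ and $\zeta\in(0,1/2)$, Algorithm 3 returns a common point with $\|\nabla F\|\le C\varepsilon$ with probability at least $1-\zeta$. It uses*

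$$O\Big(Kn\log^3\frac{2MK}\zeta\Big)\ \text{iterations}\quad\text{and}\quad O\Big(\Big(1+\frac{\sigma^2}{\bar\sigma^2}\cdot\frac K{\min\{M,n\}}\Big)\log\frac{2K}\zeta\Big)\ \text{synchronizations}.$$

**Remark.** The second term in the synchronization count is the lower bound (1) divided by $\min\{M,n\}$. Since $K/n\le1+L\Gamma/\bar\sigma^2$, the count is $O((1+\varepsilon^{-2}/M)\log(1/\varepsilon))$ for fixed $L,\Gamma,\sigma,\zeta$. When $\sigma^2$ and $\varepsilon^2$ are at most $\sigma_g^2/M$, the iteration count matches the error-free sample lower bound of Arjevani et al. (2023) up to logarithms.

## 5. Related Works

**Gradient Inconsistency and Periodic Averaging.** The fault model is due to Tang et al. (2026). They prove convergence under periodic averaging for smooth strongly convex losses, with an analysis in the style of local SGD (Stich, 2019). Woodworth et al. (2021) determine the value of synchronization, up to logarithms, when nothing is exchanged between synchronizations. In their setting, simple linear methods are nearly optimal among all algorithms. Our results show that this fails polynomially once a noisy aggregate is available.

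**Noisy Channels and Reproducibility.** Amiri et al. (2020) and Wei and Shen (2021) study noisy broadcasts of a server's model. Zhang and Mou (2025) combine a physical channel with an error-free coded one. These works design the transmitted signal, whereas we choose only query points. Ahn et al. (2022) show that progress by first-order methods forces a deviation between independent runs. Lemma A.1 uses the same principle for replicas that share a gradient.

**Borrowed Techniques.** Communicating nearby models through a periodic code is the idea of Moniqua (Lu and De Sa, 2020). Our code uses random Fourier features (Rahimi and Recht, 2007), with the square-wave encoder and sinusoidal decoder of Schellekens and Jacques (2022). The resulting sine coupling is that of Kuramoto (1975). Its mixture over frequencies acts like the norm penalty of Li et al. (2019). Costa et al. (2022) use federated training as a covert channel between participants. Our hard losses adapt Nemirovski (1994), the wall of Bubeck et al. (2019), and the chains of Carmon et al. (2020).

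To our knowledge, the use of the loss as a consensus channel, the matching of its gain to the damage from drift, and the discovery of anchors from failed runs are new.

## 6. Limitations

**Fault Scope.** Our proofs rely on isotropy. They do not cover sparse bit flips or errors that depend on the transmitted values. Theorem 3.2 does not cover Adam or adaptive schedules.

**Computation.** These are oracle complexity results in exact arithmetic, and we report no experiments. An echo applies dense rotations, which costs order $d^2$ operations. Algorithm 2 also queries far from the iterates.

**Sharpness.** Theorem 4.3 does not exploit smoothness or strong convexity. Neither upper bound divides $\sigma^2$ by $M$, as frequent synchronization can. We do not know whether the synchronization count in Theorem 4.6 is optimal.

## 7. Conclusion

Under isotropic Gaussian aggregation errors, linear optimizers need polynomially many reliable synchronizations. Workers with a shared seed can instead communicate through the loss. They then need no synchronization for convex Lipschitz losses. For a common smooth non-convex loss with fixed constants, order $\varepsilon^{-2}$ workers need only $O(\log(1/\varepsilon))$ synchronizations. A natural next step is to replace the dense rotations by fast transforms.

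# Appendix

## A. Proof

### A.1. Two Standard Facts

**Gaussian concentration** (Boucheron et al., 2013, Theorem 5.6). An $A$-Lipschitz function of a standard Gaussian vector exceeds its mean by $t$ with probability at most $\exp(-t^2/(2A^2))$.

**Robust means** (Minsker, 2015). Let i.i.d. Euclidean vectors satisfy $\mathbb E\|X-\mathbb EX\|^2\le v$, and let $\Lambda\ge1$. A geometric median of group means, using $O(\Lambda\lceil v/t^2\rceil)$ samples, is within $t$ of $\mathbb EX$ except with probability $\exp(-\Lambda)$.

### A.2. Lower Bounds for Linear Optimizers

Put $N=2P+1$ and fix orthonormal vectors $v_1,\dots,v_N$. Write $z_j=\langle v_j,x\rangle$, let $r$ be the distance from $x$ to their span, and let $\partial_j$ be the derivative along $v_j$. Both hard losses will be $C^1$ and given by a function of $(z,r)$ that does not depend on $d$.

Call a run *ideal* if the vectors $v_j$ and $e_t^m/\sigma$ are orthonormal. As $d\to\infty$, their Gram matrix tends to the identity in probability. After an orthogonal map fixing the $v_j$, they lie in $\mathbb R^{N+MT}$ and tend to an orthonormal basis. The outputs are continuous functions of these vectors. It therefore suffices to treat ideal runs and give up a factor of two.

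Let $H=\lfloor T/P\rfloor$. Cut the times $1,\dots,T+1$ at every synchronization, and cut each piece into as few *stages* of length at most $H+1$ as possible. There are at most $P+(T+1)/(H+1)\le2P$ stages.

**Lemma A.1.** *In an ideal run, suppose that $|\partial_jF|\le\mu$ everywhere and that $\partial_jF=0$ at all queries before stage $j$. Then every query in stage $j$ satisfies $|z_j|\le\mu\sqrt{2H}\,r/\sigma$.*

**Proof.** Any permutation of the workers' error vectors extends to an orthogonal map that fixes the $v_i$ and preserves $F$. By induction on time, this map permutes the workers' queries. Hence all workers have the same $r$.

Write $a_t=(a_{t,s})_{s<t}$. The difference $q_t^1-q_t^2=\sum_sa_{t,s}(e_s^1-e_s^2)$ is orthogonal to the $v_i$, so $2r\ge\sqrt2\,\sigma\|a_t\|$.

Only earlier iterations of the current stage contribute to $z_j$. There are at most $H$ of them, and they all come after $\tau(t)$. Cauchy–Schwarz gives $|z_j|\le\mu\sqrt H\|a_t\|$. ∎

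**Proof of Theorem 3.2.** For each loss we prove by induction on time that

$$\partial_iF=0\quad\text{for all }i>j\text{ at every query of stage }j.\tag{3}$$

At the current query, the induction hypothesis gives $z_i=0$ for $i>j$ and allows us to use Lemma A.1. Since there are fewer than $N$ stages, (3) implies that all outputs have $z_N=0$.

*(a)* Set

$$\mu=\min\Big\{G,\Big(\frac{G\sigma}{4N\sqrt{2T/P}}\Big)^{1/2}\Big\},\qquad b=\frac{\mu D}{\sqrt N},\qquad \delta=\frac D{2N^{3/2}},$$

$$f(x)=\max\Big\{\max_{i\le N}\mu(-z_i-i\delta),\ Gr-b\Big\}.$$

This function is convex and $G$-Lipschitz. It attains its minimum $-b$ at $DN^{-1/2}\sum_iv_i$, and $f\ge-b/2$ whenever $z_N=0$.

Let $F$ be the Moreau envelope of $f$ with a small parameter $\iota>0$. It is convex, $G$-Lipschitz and $C^1$, with the same minimum and minimizers. It is within $\iota G^2$ of $f$. Moreover, $\nabla F(x)$ is a subgradient of $f$ at a point within $\iota G$ of $x$, so $|\partial_iF|\le\mu$.

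Consider a query in stage $j$. The affine pieces with $i>j$ are at most $-\mu(j+1)\delta$. If $Gr\ge b$, the piece $Gr-b$ is nonnegative. Otherwise Lemma A.1 gives

$$|z_j|\le\frac{\mu\sqrt{2H}\,b}{G\sigma}\le\frac\delta2.$$

In both cases some other piece exceeds all pieces with $i>j$ by at least $\mu\delta/2$. For small $\iota$ this proves (3), and the outputs have suboptimality at least $b/4$. Substituting $\mu$ and $N$ gives (a).

*(b)* Let $\ell\ge13$. Choose smooth functions as follows, with first and second derivatives bounded by absolute constants.

- A ramp $\varphi$ has $\varphi(0)=0$ and $-1\le\varphi'\le0$. Its derivative is $0$ on $[-1,1]\cup[\ell+1,\infty)$ and $-1$ on $(-\infty,-2]\cup[2,\ell]$.
- A bump $\gamma\ge0$ is supported in $[-10,10]$, with $|\gamma'|\le1/2$ everywhere and $\gamma'=1/4$ on $[-2,2]$.
- A nonincreasing cutoff $\chi$ equals $1$ on $[0,1]$ and $0$ on $[2,\infty)$.

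Put $A_i(z)=\chi\big(\|((\ell-z_k)_+)_{k<i}\|\big)$ and

$$F(x)=\sum_{i\le N}\varphi(z_i)+\sqrt{1+r^2}-\chi(r)\sum_{i\le N}A_i(z)\gamma(z_i).$$

The $i$-th term of the last sum is supported where $z_i\le10$ and $z_k\ge11$ for all $k<i$. These closed sets are disjoint. Also, $A_i$ is a cutoff of the distance to a convex set and is constant where that distance is below $1$, so it has a bounded Lipschitz gradient. Hence, for an absolute constant $C'$, the loss $F$ is $C'$-smooth and $|\partial_iF|\le C'$. Clearly $F(0)-\inf F=O(N\ell)$.

Suppose $z_N=0$. If $r\ge1$, the derivative of $F$ in $r$ is at least $1/\sqrt2$. If $r<1$, let $i$ be the first index with $z_i<\ell$. Then $A_i=1$, and each $A_k$ is nondecreasing in $z_i$, so

$$\partial_iF\le\varphi'(z_i)-\gamma'(z_i)\le-1/4.$$

Thus $\|\nabla F\|\ge1/4$ whenever $z_N=0$.

Now take $\ell=13+3C'\sqrt H/\sigma$ and consider a query in stage $j$. Since $z_{j+1}=0$, every $A_i$ with $i>j+1$ vanishes near the query. As $\varphi'(0)=0$, claim (3) follows if $\chi(r)A_{j+1}=0$. This holds if $r\ge2$. If $r<2$, Lemma A.1 gives $z_j\le\ell-13$, so $A_{j+1}=0$.

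Finally, replace $F$ by

$$\frac{64C'\varepsilon^2}L\,F\Big(\frac{Lx}{8C'\varepsilon}\Big),$$

where $F$ is built for error level $\sigma/(8\varepsilon)$. Rescaling preserves the class of linear optimizers. The new loss is $L$-smooth, its ideal outputs have gradient norm at least $2\varepsilon$, and its initial gap is $O\big(\frac{\varepsilon^2}L(P+\varepsilon\sqrt{TP}/\sigma)\big)$. ∎

### A.3. The Echo and Its Gain

**Proof of Lemma 4.1.** The norm bound holds because $|\cos|\le1$. Sampling noise and aggregation errors have conditional mean zero, so they do not affect $\mathbb Eh^m$.

Fix a unit vector $b$. The substitution $V\mapsto V(2bb^\top-I)$ preserves both $Vb$ and the law of $V$. Therefore $\mathbb E[V^\top\nabla F_k(a+\rho Vb)]$ is parallel to $b$. Its inner product with $b$ is $\kappa_k$, so it equals $\kappa_kb$.

For a uniform scalar phase, $\mathbb E[\cos\phi\,\operatorname{sign}\sin(\phi+t)]=\frac2\pi\sin t$. Averaging first over $(V,\rho)$ and then over $\phi$ gives

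$$\mathbb Eh^m=\frac1M\sum_k\kappa_k\,\frac2{\pi\sqrt d}\,\mathbb E\,U^\top\sin\big(\omega\sqrt d\,U(\theta^k-\theta^m)\big).$$

Each row of $U$ is distributed as $u$. For $\delta=\theta^k-\theta^m$, the factor after $\kappa_k$ is therefore

$$\frac2\pi\,\mathbb E\big[\sqrt d\,u\sin(\omega\sqrt d\,\langle u,\delta\rangle)\big]=\psi(\delta).$$

For the last claim, run the transformed models with $UO^\top$ in place of $U$, and with $\phi-\omega\sqrt d\,UO^\top x$ (modulo $2\pi$) in place of $\phi$. This preserves the law of the shared randomness, all phases and all queries. It multiplies each returned vector by $O$. ∎

**Proof of Lemma 4.2.** Pairing $u$ with $-u$ and using monotonicity of subgradients gives $\kappa_k\ge0$. The Lipschitz bound gives $\kappa_k\le G$.

Let $\vartheta(u)=(F_k(\rho u)-F_k(0))/\rho$. Then $|\vartheta|\le G$, and convexity gives $\mathbb E\vartheta(u)\le\kappa_k$. For $0\le s\le\rho$ and every $x$,

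$$F_k(x+su)-F_k(x)\le\frac s\rho\big(F_k(x+\rho u)-F_k(x)\big)\le s\vartheta(u)+\frac{2G\|x\|s}\rho.$$

For $s>\rho$, the left side is at most $Gs\le s\vartheta(u)+2Gs^2/\rho$.

An isotropic $\delta$ can be written as $su$, with $u$ uniform and independent of $s=\|\delta\|$. Since $s\vartheta(u)$ does not involve $x$, taking expectations proves the lemma. ∎

### A.4. Convergence of `ECHO-Free`

**Proof of Theorem 4.3.** We use only the weaker error assumptions in the theorem. Write $\mathbb E_t$ for expectation given the past before step $t$. Write $\operatorname{avg}$ for expectation combined with the average over $t<T$. Put

$$\mathcal E=\Lambda\eta\sigma B+GD/T.$$

*Step 1: the coupling.* Let $r_0=D/T$ and $r_1=DT^2$, so that $\Lambda=\log(r_1/r_0)$. From $\mathbb E\sin(Ex)=x/(1+x^2)$ we obtain

$$\mathbb E\sin(\omega x)=\Lambda^{-1}\big(\arctan(x/r_0)-\arctan(x/r_1)\big).$$

Use $\pi/2-1/x\le\arctan x\le x$ for $x>0$, together with $\mathbb E|Z|\ge2/3\ge2/\pi$. This gives

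$$0\le\lambda(s)\le\frac1\Lambda,\qquad s\le\frac32\Lambda\,s\lambda(s)+r_0+\frac{s^2}{r_1}.\tag{4}$$

Every received vector has second moment at most $B^2$. Hence each model has $L^2$ norm at most $2\eta BT\le2D\sqrt T$. The distances $s_{km}=\|\theta_t^k-\theta_t^m\|$ therefore satisfy

$$\mathbb E[r_0+s_{km}^2/r_1]\le17D/T.\tag{5}$$

*Step 2: center and drift.* Let $\bar\kappa=\frac1M\sum_k\kappa_k$ and $w_k=\kappa_k/(M\bar\kappa)$, with $w_k=1/M$ if $\bar\kappa=0$. Define

$$c_t=\sum_kw_k\theta_t^k,\qquad \Delta_t^m=\theta_t^m-c_t,\qquad p_t^m=-\eta e_t^m+\beta h_t^m,\qquad \bar p_t=\sum_kw_kp_t^k,$$

where $e_t^m$ is the error in line 1 of Algorithm 2. Then

$$c_{t+1}=c_t-\eta\bar g_t+\bar p_t,\qquad \Delta_{t+1}^m=\Delta_t^m+p_t^m-\bar p_t.$$

By Lemma 4.1,

$$\mathbb E_tp_t^m=\beta\bar\kappa\sum_kw_k\psi(\theta_t^k-\theta_t^m),\qquad \mathbb E_t\|p_t^m\|^2\le2\eta^2\sigma^2.$$

Since $\psi$ is odd, $\mathbb E_t\bar p_t=0$. The conditional law of $(p_t^m)_m$ depends only on $(\Delta_t^m)_m$ and transforms with it under orthogonal maps. The drift starts at zero, so by induction $(\Delta_t^m)_m$ is isotropic for every $t$.

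*Step 3: the weighted drift.* Let $S_t=\sum_mw_m\|\Delta_t^m\|^2$. Expanding the square and symmetrizing in $k,m$ gives

$$\mathbb E_tS_{t+1}\le S_t-\beta\bar\kappa\sum_{k,m}w_kw_m\,s_{km}\lambda(s_{km})+2\eta^2\sigma^2.$$

Telescoping yields

$$\operatorname{avg}\ \bar\kappa\sum_{k,m}w_kw_m\,s_{km}\lambda(s_{km})\le2\eta\sigma B.$$

Now $\|\Delta_t^m\|\le\sum_kw_ks_{km}$ and $\bar\kappa\le G$. Thus (4) and (5) give

$$\operatorname{avg}\ \bar\kappa\sum_mw_m\|\Delta_t^m\|\le17\mathcal E.\tag{6}$$

*Step 4: a single worker.* Write $\Delta_t^j=(\theta_t^j-\theta_t^k)+\Delta_t^k$ and use $\|\psi\|\le1/\Lambda$. Then

$$\mathbb E_t\|\Delta_{t+1}^j\|^2\le\|\Delta_t^j\|^2+2\beta\bar\kappa\sum_kw_k\Big(\frac{\|\Delta_t^k\|}\Lambda-s_{kj}\lambda(s_{kj})\Big)+8\eta^2\sigma^2.$$

Telescoping and (6) give $\operatorname{avg}\bar\kappa\sum_kw_ks_{kj}\lambda(s_{kj})\le21\mathcal E/\Lambda$. Applying (4) and (5) again,

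$$\operatorname{avg}\ \bar\kappa\sum_kw_ks_{kj}\le49\mathcal E.\tag{7}$$

*Step 5: optimization.* The increment of $c_t$ has conditional mean $-\frac\eta M\sum_m\nabla F_m(\theta_t^m)$ and second moment at most $6\eta^2B^2$. Convexity gives

$$\langle\nabla F_m(\theta_t^m),c_t-\theta^*\rangle\ge F_m(\theta_t^m)-F_m(\theta^*+\Delta_t^m).$$

Telescoping $\|c_t-\theta^*\|^2$ therefore yields

$$\operatorname{avg}\ \frac1M\sum_m\big[F_m(\theta_t^m)-F_m(\theta^*+\Delta_t^m)\big]\le\frac{D^2}{2\eta T}+3\eta B^2.$$

Apply Lemma 4.2 to $F_m$ twice, with $(x,\delta)=(\theta^*,\Delta_t^m)$ and with $(x,\delta)=(\theta_t^m,\theta_t^j-\theta_t^m)$. Both choices of $\delta$ are isotropic by Step 2. Both remainder terms are $O(GD/T)$, by the $L^2$ bound in Step 1 and $\rho=DT^2$. Since $\kappa_m/M=\bar\kappa w_m$, the main terms average to the left sides of (6) and (7). Hence

$$\operatorname{avg}F(\theta_t^j)-F(\theta^*)\le\frac{D^2}{2\eta T}+3\eta B^2+O(\mathcal E).$$

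Jensen's inequality and the choice of $\eta$ finish the proof. ∎

**Proof of Proposition 4.4.** Take $d=1$, exact gradients and $\mu=\min\{G,\sigma/(2\sqrt T)\}$. Let $F_1=0$. In one instance all other losses are $\mu|x-D|$, and in a second instance they are $\mu|x+D|$.

Given its past and the seed, worker 1 receives a mixture of laws $\mathcal N(b,\sigma^2)$ with $|b|\le\mu$. By convexity and the chain rule, its view has relative entropy at most $T\mu^2/(2\sigma^2)\le1/8$ with respect to a view of pure noise.

By Pinsker's inequality and the triangle inequality, the two instances give views within total variation $1/2$. In one instance, the output is thus at distance at least $D$ from the minimizer with probability at least $1/4$. This event costs at least $\mu D/2$. ∎

### A.5. Soft Synchronization

**Proof of Lemma 4.5.** Suppose the diameter is at most $\ell$, and take $\omega=1/(2\ell)$. We have $x^2-x^4/6\le x\sin x\le x^2$ and $\mathbb EZ^4\le3$. So, for $\|\delta\|\le\ell$, the vector $\pi\ell\,\psi(\delta)$ is $\delta$ times a number in $[7/8,1]$. Since $\kappa/\hat\kappa\in[0.95,1.05]$, Lemma 4.1 gives

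$$\Big\|\frac{\pi\ell}{\hat\kappa}\,\mathbb Eh^m-(\bar\theta-\theta^m)\Big\|\le0.17\ell,$$

where $\bar\theta$ is the mean model.

Hold the models fixed and repeat the echo. Each $Vb^k$ is uniform on the sphere, so $\mathbb E\|h^m\|^2\le Q$. From $O(\Lambda Q/\hat\kappa^2)$ repetitions, worker $m$ obtains a robust mean $\hat h^m$ within $|\hat\kappa|/100$ of $\mathbb Eh^m$, except with probability $\exp(-\Lambda)$. It then moves by $\pi\ell\hat h^m/\hat\kappa$, truncated to length $2\ell$.

If all estimates are accurate, truncation is inactive and every model lands within $\ell/4$ of $\bar\theta$. The diameter is then at most $\ell/2$. Repeat with $\ell/2,\ell/4,\dots,2$ and take a union bound. Whatever happens, the total movement is at most $4\ell$. ∎

### A.6. Convergence of `ECHO-Sync`

**Proof of Theorem 4.6.** Rescale so that $L=\varepsilon=1$. Then $F(0)-\inf F\le K$ and $\bar\sigma^2\le n$. Line 4 can adopt an anchor only if $s>3$, so always

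$$1\le s^2\le\min\{M,n,K\}.$$

*Step 1: faults.* Let $\xi^m$ be minus the sum of worker $m$'s batch-averaged errors since the last reset or the start of the trial. Let $\bar\xi$ be the mean of the $\xi^m$. Given the state at the start of the trial, these vectors are independent at each fixed step, with law $\mathcal N(0,\varsigma^2I/d)$ and

$$\varsigma^2\le\nu s^2\sigma^2/(\Lambda n)\le s^2/\Lambda.$$

Define

$$Y(x)=\Big\|\frac1M\sum_m\nabla F(x+\xi^m)-\nabla F^\varsigma(x)\Big\|.$$

Let $C_1\ge1$ be the absolute constant of Step 2. A *fault* is any of the following events:

1. After some step, $\|\bar\xi\|>3$, or $\|\xi^m\|>3s$ for some $m$.
2. At step $k^*$, $Y(x)>5$ for some $x$ with $\|x\|\le C_1K$.
3. A robust mean misses its prescribed accuracy.

By Gaussian concentration, each individual event of type 1 has probability at most $\exp(-\Lambda)$.

For type 2, fix $x$. Smoothness gives $\mathbb EY(x)\le\varsigma/\sqrt M\le1$. As a function of the underlying standard Gaussian vector, $Y(x)$ has Lipschitz constant $\varsigma/\sqrt{Md}\le1/\sqrt{\Lambda d}$. Hence

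$$\mathbb P(Y(x)>3)\le\exp(-2\Lambda d).$$

The ball of radius $C_1K$ has a $1$-net with at most $(3C_1K)^d\le\exp(\Lambda d)$ points, if $C_0$ is large. Since $Y$ is $2$-Lipschitz in $x$, a type 2 fault has probability at most $\exp(-\Lambda)$. This uniform bound is what allows $\bar\theta$ to depend on the drift.

For type 3, suppose that no fault has occurred so far. The gradient test has variance at most $n$. A candidate anchor in line 4 satisfies $\|\nabla F(a)\|\le C_*+s+3$. By (2) and $s^2\le n$,

$$\bar\sigma^2+\mathbb E\|\nabla F(a+\rho u)\|^2\le Cn.$$

To estimate its gain, all workers query $a+\rho u$, with fresh shared $\rho,u$, and take a robust mean of $\langle u,\tilde g^m\rangle$. This takes $O(\Lambda ns^2)$ iterations.

Every adopted anchor thus meets the hypotheses of Lemma 4.5, with $|\hat\kappa|\ge1/(4s)$ after $s$ is halved. By induction, until the first fault the diameter is at most $1$ after each reset, and at most $1+6s\le8s$ between resets.

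There are $O(JKM\log(2K))$ possible faults, and each is the first fault with probability at most $\exp(-\Lambda)$. For large $C_0$, no fault occurs with probability at least $1-\zeta/2$.

*Step 2: descent.* Consider a trial with no earlier fault, and imagine that it runs for all $K$ steps. Let $\mathcal A_k$ be the event that no fault of type 1 or 3 has occurred through step $k$ and its reset, if it has one. Put

$$\Phi_k=\frac1M\sum_mF(\theta_k^m),\qquad \bar\nabla_k=\frac1M\sum_m\nabla F(\theta_k^m).$$

Each $y^m$ has conditional mean $\bar\nabla_k$ and variance at most $1$. By smoothness, a step changes $\Phi$ by at most $-\frac12\|\bar\nabla_k\|^2+\frac12$ in conditional expectation.

A reset after this step moves each model by at most $32s$. On $\mathcal A_k$,

$$\|\nabla F(\theta_k^m-y^m)\|\le\|\bar\nabla_k\|+8s+\|y^m\|.$$

The reset therefore adds at most

$$64s\|\bar\nabla_k\|+O(s^2)\le\tfrac14\|\bar\nabla_k\|^2+O(s^2)$$

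in conditional expectation.

There are at most $K/s^2$ resets. The events $\mathcal A_k$ are nested, so $\sum_{k<K}\mathbf 1_{\mathcal A_k}(\Phi_k-\Phi_{k+1})\le K$. It follows that

$$\sum_{k<K}\mathbb E\big[\mathbf 1_{\mathcal A_k}\|\bar\nabla_k\|^2\big]=O(K).$$

Adding up the lengths of all steps and resets also gives $\mathbb E[\mathbf 1_{\mathcal A_k}\|\bar\theta_k\|]=O(K)$.

Call the trial *good* if $\|\bar\nabla_{k^*}\|\le C_1$ and $\|\bar\theta\|\le C_1K$. By Markov's inequality, there is an absolute $C_1$ such that, given the past, the trial is good or contains a fault with probability at least $1/2$. This constant does not depend on $C_0$ or $C_*$. Set $C_*=C_1+9$.

*Step 3: a good trial makes progress.* Consider a good trial with no fault so far. At step $k^*$, each $\theta^m$ is within $1+\|\bar\xi\|\le4$ of $\bar\theta+\xi^m$. Since $Y(\bar\theta)\le5$, we get

$$\|\nabla F^\varsigma(\bar\theta)\|\le C_*.$$

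Smoothness gives $\|\nabla F-\nabla F^\varsigma\|\le\varsigma$, so $\|\hat g\|\le C_*+\varsigma+1$.

Suppose the trial does not return. Then $\|\hat g\|>C_*+4$. It follows that $0<\varsigma\le s$, and line 4 estimates the gains. Let $v=\hat g/\|\hat g\|$ and $W=F^\varsigma-F$. The function $W$ is $2$-smooth, so

$$W(\bar\theta-v)-W(\bar\theta)\ge\langle\nabla F(\bar\theta)-\nabla F^\varsigma(\bar\theta),v\rangle-1\ge\|\hat g\|-C_*-2>2.$$

One of the two candidates thus has $|W(a)|\ge1$. By (2), its gain satisfies $|\kappa|\ge1/\varsigma\ge1/s$. Its estimate exceeds the threshold, so an anchor is adopted and $s$ is halved.

The value $s$ can be halved at most $\frac12\log_2K$ times. By Step 2 and a Chernoff bound, with probability at least $1-\zeta/2$, the $J$ trials include a return, a fault, or more than $\frac12\log_2K$ good trials. Without a fault, the last case also forces a return. Together with Step 1, the algorithm returns with probability at least $1-\zeta$, and the returned point satisfies $\|\nabla F\|\le C_*+5$.

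*Step 4: cost.* In one trial, training takes at most $\Lambda nK$ iterations. The soft synchronizations take at most

$$(K/s^2)\cdot O(\Lambda ns^2\log(8s))=O(\Lambda nK\log(2K))$$

iterations. Lines 3 and 4 take $O(\Lambda ns^2)=O(\Lambda nK)$. Over $J$ trials the total is $O(Kn\Lambda^3)$.

Resets use real synchronizations only while there is no anchor, when $s^2>\frac14\min\{M,n,K\}$. Also $1/\nu\le2\sigma^2/\bar\sigma^2$. Lines 3 and 4 use at most three more. Each trial therefore uses

$$O\Big(1+\frac{\sigma^2}{\bar\sigma^2}\cdot\frac K{\min\{M,n\}}\Big)$$

synchronizations. Multiplying by $J$ completes the proof. ∎
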